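# THE COST OF AN ADDITIONAL OBJECTIVE IN GRADIENT-FREE NONSMOOTH NONCONVEX MULTIOBJECTIVE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many scalar evaluations are needed to find a $(\delta,\epsilon)$-Goldstein stationary point of $m$ nonconvex $L$-Lipschitz objectives on $\mathbb R^n$ at which no objective is worse than at the initial point. Let $\epsilon\le L$, and let $\Delta\ge\delta\epsilon$ bound the decrease that the objectives can achieve simultaneously. We give a gradient-free method that succeeds with probability $2/3$ and uses, in expectation,
$$O\Big(\frac{n\Delta L^2}{\delta\epsilon^3}+\frac{mL}{\epsilon}\,(1+\log_{n+1}m)\log\Big(2+\frac{\Delta}{\delta\epsilon}\Big)\Big)$$
exact evaluations. Conversely, if $L/\epsilon$ and $\Delta/(L\delta)$ exceed absolute constants, every randomized method needs $\Omega\big(\frac{mL}{\epsilon}\log\frac{\Delta}{L\delta}\big)$ queries. This holds even with access to gradients, and already in dimension logarithmic in the bound. Under these conditions, when $\delta\le\Delta\epsilon/L^2$ and $m$ is large, the lower bound is attained up to an absolute constant.

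**Keywords.** Nonsmooth nonconvex multiobjective optimization, Gradient-free method, Goldstein stationarity, Pareto dominance, Oracle complexity.

## 1. Introduction

In multiobjective optimization one often starts from a design $x^0$ that is already in use and looks for a better one. The objectives may describe different users, load cases or scenarios. There can be very many of them, and each may require its own simulation. The method should end at a stationary point without having made any objective worse. The second requirement is what makes the problem multiobjective: a stationary point of $F_1$ alone is already Pareto stationary, as Oliveira and Takahashi [11] point out.

For Lipschitz objectives, Gebken and Peitz [7] built a common descent method on the Goldstein subdifferential. Zhao, You and Chen [14] recently proposed a gradient-free method based on randomized smoothing. It evaluates all $m$ objectives at every sampled point. For one objective, the bound of Lin, Zheng and Jordan [10] was improved by Kornowski and Shamir [9] to $O(nA)$ evaluations, where
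$$A=\Big(1+\frac{\Delta}{\delta\epsilon}\Big)\frac{L^2}{\epsilon^2}.$$
Their method uses the online-to-nonconvex conversion of Cutkosky, Mehta and Orabona [6], which was extended to convex constraints in [4]. Applied to $\max_i(F_i-F_i(x^0))$, it costs $O(mnA)$ scalar evaluations. For smooth objectives, the incremental method of [11] has a cost independent of $m$, and [12] transfers scalar lower bounds to several objectives. Both results concern stationarity alone. The closest work is on minimizing the maximum of $m$ *convex* functions. There, $\tilde O(m\epsilon^{-2/3}+\epsilon^{-2})$ first-order queries suffice and $\Omega(m\epsilon^{-2/3})$ are necessary [2, 5].

This leaves a question about the setting of [14] that does not appear to have been studied: *how often must each objective be evaluated if none may get worse?* We allow each objective to increase by a tolerance $\alpha\in[0,\Delta]$, the main case being $\alpha=0$, and prove the following.

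- For $\epsilon\le L$, an expected number
$$O\Big(nA+\frac{mL}{\epsilon}(1+\log_{n+1}m)\log\Big(2+\frac{\Delta}{\alpha+\delta\epsilon}\Big)\Big)$$
of evaluations suffices (Theorem 4.2). The first term is the best known bound for a single objective. In the second, $\delta$ and $\Delta$ appear only inside a logarithm.
- Put $B=\frac L\epsilon\log\frac{\Delta}{\alpha+L\delta}$. If $\epsilon\le L/720$, $\Delta\ge256(\alpha+L\delta)$ and $n\ge3\log(mB)$, then every randomized method needs $\Omega(mB)$ queries (Theorem 5.3).
- If in addition $m\ge A\max\{n,A\}$, and either $\alpha\ge L\delta$ or $\delta\le\Delta\epsilon/L^2$, then the complexity is $\Theta(mB)$ (Corollary 5.4).

For example, take $L=\Delta=1$, $\alpha=0$ and $\delta=\epsilon$. Evaluating every objective at every step of the conversion costs at least of order $\epsilon^{-4}$ evaluations per objective. In the range of the third statement, the optimal average is $\Theta(\epsilon^{-1}\log(1/\epsilon))$.

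Our method combines the conversion of [6, 9] with the rejection sampling of softmax weights from [2]. The new ingredient is that the temperature increases with the progress already made. Pareto stationarity accepts arbitrary convex weights, so a high temperature does not weaken it, and earlier progress pays for the error in function values. The lower bound borrows from [5] the idea of placing the links of a chain at random indices, and from local search [1] the idea of a hidden random path. Our path is a tube that widens with the progress made, so that every doubling of the progress requires of order $L/\epsilon$ new links.

Section 2 states the problem. Section 3 treats smoothing and the sampling of objectives. Section 4 analyzes the method, and Section 5 proves the lower bound.

## 2. Preliminaries

We study
$$\min_{x\in\mathbb R^n}F(x):=(F_1(x),\dots,F_m(x)),\tag{2.1}$$
where each $F_i$ is $L$-Lipschitz in the Euclidean norm. Given an initial point $x^0$, put
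$$f(x):=\max_i\big(F_i(x)-F_i(x^0)\big),$$
and assume that $f\ge-\Delta$ on $\mathbb R^n$. This holds whenever one objective satisfies $F_i(x^0)-\inf F_i\le\Delta$. Throughout, $\delta>0$, $0<\epsilon\le L$ and $0\le\alpha\le\Delta$.

**Definition 2.1.** [7, 14] With $\partial$ denoting the Clarke subdifferential, let
$$\partial_\delta F_i(x):=\operatorname{conv}\bigcup_{\|y-x\|\le\delta}\partial F_i(y),\qquad \partial_\delta F(x):=\operatorname{conv}\bigcup_{i=1}^m\partial_\delta F_i(x),$$
and $\Gamma(x):=\min\{\|g\|:g\in\partial_\delta F(x)\}$. The point $x$ is $(\delta,\epsilon)$-Goldstein stationary if $\Gamma(x)\le\epsilon$.

The set $\partial_\delta F(x)$ is compact and convex. Hence there is a vector $v$ with
$$\|v\|\le1,\qquad \langle g,v\rangle\le-\Gamma(x)\quad\text{for all }g\in\partial_\delta F(x).\tag{2.2}$$
One takes the negative of the normalized element of least norm, or $v=0$ if $\Gamma(x)=0$.

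**Definition 2.2.** A point $x$ is *acceptable* if $\Gamma(x)\le\epsilon$ and $f(x)\le\alpha$.

An *evaluation* returns one exact value $F_i(x)$, for an index and a point chosen by the method. A *sweep* evaluates all $m$ objectives at one point. We consider randomized methods that return an acceptable point with probability at least $2/3$ on every problem of the above class. The least worst-case expected number of evaluations of such a method is denoted by $\mathcal N$.

## 3. Randomized Smoothing and Sampling

After one sweep we may subtract constants and assume $F_i(x^0)=0$, so that $f=\max_iF_i$. For $\rho>0$ let $F_i^\rho(x)=\mathbb E[F_i(x+\rho u)]$, where $u$ is uniform in the unit ball. We use the following facts from [10]; see also [14, Lemmas 3.1, 3.4 and 4.1].

**Lemma 3.1.** [10] The function $F_i^\rho$ is $L$-Lipschitz and continuously differentiable. Moreover:

(i) $|F_i^\rho-F_i|\le\rho L$, and $\nabla F_i^\rho(z)\in\partial_\rho F_i(z)$ for every $z$;

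(ii) if $w$ is uniform on the unit sphere, then $\frac n{2\rho}(F_i(z+\rho w)-F_i(z-\rho w))w$ has mean $\nabla F_i^\rho(z)$ and second moment at most $16\sqrt{2\pi}\,nL^2$.

We average $n$ independent copies of this estimator:
$$g=\frac1{2\rho}\sum_{j=1}^n\big(F_i(z+\rho w_j)-F_i(z-\rho w_j)\big)w_j.\tag{3.1}$$
Then $\mathbb E g=\nabla F_i^\rho(z)$ and $\mathbb E\|g\|^2\le(1+16\sqrt{2\pi})L^2\le49L^2$.

For a temperature $\mu>0$, define
$$p_i(z)=\frac{e^{F_i(z)/\mu}}{\sum_je^{F_j(z)/\mu}},\qquad \Phi(z)=\mu\log\sum_ie^{F_i^\rho(z)/\mu}.$$
The function $\Phi$ is used only in the analysis.

**Lemma 3.2.** Suppose that $0<\gamma\le L$ and $\rho\le\gamma\mu/(4L^2)$. Then
$$f-\rho L\le\Phi\le f+\rho L+\mu\log m,\qquad \Big\|\nabla\Phi(z)-\sum_ip_i(z)\nabla F_i^\rho(z)\Big\|\le\gamma.$$

*Proof.* The first claim follows from Lemma 3.1(i). We have $\nabla\Phi=\sum_iq_i\nabla F_i^\rho$, where $q_i$ is defined like $p_i$ with the smoothed objectives. Each ratio $q_i/p_i$ lies between $e^{-2\rho L/\mu}$ and $e^{2\rho L/\mu}$. Since $2\rho L/\mu\le1$,
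$$\sum_i|q_i-p_i|\le e^{2\rho L/\mu}-1\le4\rho L/\mu\le\gamma/L.$$
The second claim follows from $\|\nabla F_i^\rho\|\le L$. □

Computing $p(z)$ requires a sweep, but drawing an index from it usually does not. The following procedure is the rejection sampler of [2], with an adjustable radius. Fix $\tau\ge2$ and put $r=\mu\log\tau/(2L)$. The procedure keeps an *anchor* $a$ at which all objective values are stored.

> **Procedure 1: Drawing an objective at $z$**
>
> 1. If $\|z-a\|>r$, set $a=z$ and perform a sweep there.
> 2. Draw $i$ from $p(a)$ and evaluate $F_i(z)$. Return $i$ with probability $\exp\big((F_i(z)-F_i(a)-Lr)/\mu\big)$. Otherwise repeat this step.

**Lemma 3.3.** Procedure 1 returns an index with law $p(z)$. Step 2 uses at most $\tau$ evaluations in expectation.

*Proof.* In Step 2 we have $|F_i(z)-F_i(a)|\le Lr$, so the acceptance probability lies in $[1/\tau,1]$. The probability that a given trial draws and accepts $i$ is proportional to $e^{F_i(z)/\mu}$. □

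## 4. Convergence Analysis

Algorithm 1 runs in *phases* of doubling length. A phase consists of $M$ *stages*, and a stage of $T$ *steps*. Each stage is one epoch of the conversion of [6], with online gradient descent as the learner. We write $\Pi$ for the projection onto the unit ball.

> **Algorithm 1: Gradient-Free Method with Increasing Temperature**
>
> **Input:** $x^0$, $L$, $\delta$, $\epsilon$, $\alpha$ and $\tau\ge2$.
>
> Set $\gamma=\epsilon/200$, $T=\lceil49L^2/\gamma^2\rceil$, $\eta=1/(7L\sqrt T)$ and $h=\delta/(2T)$. Set $M=\max\{1,\lfloor\alpha/(8\delta\gamma)\rfloor\}$ and $y^0=x^0$.
>
> 1. Set $D=M\delta\gamma$, $\mu=D/\log(2m)$, $\rho=\min\{\delta/2,\gamma\mu/(4L^2)\}$ and $a=y^0$.
> 2. For $k=0,\dots,M-1$, set $y_0=y^k$ and $u_1=0$. For $t=1,\dots,T$:
>    - set $y_t=y_{t-1}+hu_t$, and draw $z_t$ uniformly from the segment $[y_{t-1},y_t]$;
>    - draw $i$ at $z_t$ by Procedure 1, and compute $g_t$ by (3.1) at $z_t$;
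>    - set $u_{t+1}=\Pi(u_t-\eta g_t)$.
>
>    Then set $y^{k+1}=y_T$.
> 3. Perform a sweep at $y^M$. If $f(y^M)\le-16D$, replace $y^0$ by $y^M$, double $M$, and go to 1.
> 4. Draw $R$ uniformly from $\{0,\dots,M-1\}$ and perform a sweep at $y^R$.
>
> **Output:** $y^R$ if $f(y^R)\le\alpha$, and $x^0$ otherwise.

**Lemma 4.1.** Every stage satisfies
$$\Phi(y^{k+1})-\Phi(y^k)\le\frac\delta2\big(-\Gamma(y^k)+2\gamma+\gamma Y_k\big),$$
where, conditionally on the history before the stage, $Y_k$ has mean zero and variance at most $4$.

*Proof.* Let $\mathbb E_t$ denote expectation conditional on the history before $z_t$ is drawn, and put $\bar g_t=\mathbb E_tg_t$. By Lemmas 3.1 and 3.3,
$$\bar g_t=\mathbb E_t\sum_ip_i(z_t)\nabla F_i^\rho(z_t).$$
Since $\|z_t-y^k\|\le\delta/2$ and $\rho\le\delta/2$, Lemma 3.1(i) gives $\bar g_t\in\partial_\delta F(y^k)$. Let $v$ satisfy (2.2) at $y^k$. Integrating $\nabla\Phi$ along the segment and using Lemma 3.2, we obtain
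$$\Phi(y_t)-\Phi(y_{t-1})=h\,\mathbb E_t\langle\nabla\Phi(z_t),u_t\rangle\le h\big(\langle\bar g_t,u_t-v\rangle-\Gamma(y^k)+\gamma\big).\tag{4.1}$$

Put $e_t=\|u_t-v\|^2$ and $X_t=e_{t+1}-\mathbb E_te_{t+1}$. The projection is nonexpansive and $\eta^2\mathbb E_t\|g_t\|^2\le1/T$, so
$$\mathbb E_te_{t+1}\le e_t-2\eta\langle\bar g_t,u_t-v\rangle+1/T.$$
Summing over $t$ and using $e_1\le1$ gives
$$2\eta\sum_{t=1}^T\langle\bar g_t,u_t-v\rangle\le2+X,\qquad X:=\sum_{t=1}^TX_t.\tag{4.2}$$
Moreover, $|e_{t+1}-e_t|\le4\|u_{t+1}-u_t\|\le4\eta\|g_t\|$. Thus the $X_t$ are martingale differences with $\mathbb E_tX_t^2\le16/T$, and $X$ has conditional variance at most $16$. By (4.1) and (4.2),
$$\Phi(y^{k+1})-\Phi(y^k)\le\frac\delta2\Big(-\Gamma(y^k)+\gamma+\frac{7L}{\sqrt T}\Big(1+\frac X2\Big)\Big).$$
Since $7L/\sqrt T\le\gamma$, the claim holds with $Y_k=7LX/(2\gamma\sqrt T)$. □

**Theorem 4.2.** The output of Algorithm 1 always satisfies $f\le\alpha$, and it is acceptable with probability at least $2/3$. The expected number of evaluations is
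$$O\left((n+\tau)A+\frac{mL}{\epsilon}\Big(1+\frac{\log m}{\log\tau}\Big)\log\Big(2+\frac{\Delta}{\alpha+\delta\epsilon}\Big)\right),\tag{4.3}$$
with an absolute implied constant.

*Proof.* We first bound the cost. Every phase after the first starts at a point with $f(y^0)\le-8D$, where $D$ is the value for that phase. Hence $8D\le\Delta$ in these phases. In the first phase,
$$\max\{\delta\gamma,\alpha/16\}\le D\le\max\{\delta\gamma,\alpha/8\}.$$
As $D$ doubles from one phase to the next, there are $O(\log(2+\Delta/(\alpha+\delta\epsilon)))$ phases. Together they contain $O(1+\Delta/(\delta\epsilon))$ stages and $O(A)$ steps. Apart from sweeps, a step uses at most $2n+\tau$ evaluations in expectation.

Within a phase, the points $z_t$ lie in order along a polygonal path starting at $y^0$, of length at most $M\delta/2=D/(2\gamma)$. Consecutive anchors are more than $r$ apart. The number of sweeps made by Procedure 1 in the phase is therefore at most
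$$\frac{D}{2\gamma r}=\frac{L\log(2m)}{\gamma\log\tau}.$$
This number does not depend on $D$. Adding the sweeps at $x^0$ and in Steps 3 and 4 proves (4.3).

We turn to correctness. Call a phase *regular* if $\sum_{l<k}Y_l\le10M$ for all $k\le M$. By Kolmogorov's maximal inequality for martingales, a phase fails to be regular with conditional probability at most $4M/(10M)^2=1/(25M)$. Since $M$ doubles, all phases are regular with probability at least $0.92$.

In a regular phase, Lemma 4.1 gives
$$\Phi(y^k)\le\Phi(y^0)+6D-\frac\delta2\sum_{l<k}\Gamma(y^l).$$
We have $\mu\log m\le D$ and $2\rho L\le\mu/400\le D$. Lemma 3.2 then yields
$$f(y^k)\le f(y^0)+8D-\frac\delta2\sum_{l<k}\Gamma(y^l),\qquad 0\le k\le M.\tag{4.4}$$

Suppose that the last phase is regular. We claim that $f(y^k)\le\alpha$ for all $k<M$.

- If it is not the first phase, then $f(y^0)\le-8D$, and (4.4) gives $f(y^k)\le0$.
- If it is the first phase and $M>1$, then $f(y^0)=0$ and $8D\le\alpha$, so (4.4) gives $f(y^k)\le\alpha$.
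- If it is the first phase and $M=1$, the only candidate is $x^0$.

The output is thus $y^R$. The test in Step 3 failed, so $f(y^M)>-16D$. With $f(y^0)\le0$, inequality (4.4) implies
$$\frac1M\sum_{l<M}\Gamma(y^l)\le\frac{48D}{M\delta}=0.24\,\epsilon.$$
By Markov's inequality, $\Gamma(y^R)>\epsilon$ has conditional probability at most $0.24$. The total probability of failure is at most $0.32$. Finally, the output rule ensures $f\le\alpha$ in every case. □

The choice $\tau=n+1$ gives the bounds stated in the abstract and the introduction. The algorithm does not need to know $\Delta$.

**Remark 4.3.** If gradients are available, replace (3.1) by $\nabla F_i(z+\rho u)$, with $u$ uniform in the unit ball. This vector exists almost surely, has mean $\nabla F_i^\rho(z)$ and has norm at most $L$. The same proof then gives (4.3) with $n$ replaced by $1$.

## 5. Lower Bound

In this section we grant the method a stronger oracle. A *local query* $(i,x)$ returns the germ of $F_i$ at $x$. In particular, it reveals the value and the Clarke subdifferential. We assume
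$$\epsilon\le\frac L{720},\qquad\Delta\ge256(\alpha+L\delta),\qquad n\ge3\log(mB),\quad\text{where } B=\frac L\epsilon\log\frac\Delta{\alpha+L\delta}.\tag{5.1}$$
Scaling $F,L,\epsilon,\alpha,\Delta$ by a common factor, we may take $L=5$. Put
$$\sigma=6\epsilon,\qquad\beta=12\sigma\le\frac12,\qquad s_0=\frac{16(\alpha+5\delta)}\sigma,\qquad Q=\Big\lfloor\frac1{3\beta}\log\frac\Delta{\sigma s_0}\Big\rfloor,$$
and let $s_j=(1+\beta)^js_0$ and $S=s_{3Q}$. From (5.1) we obtain
$$Q\ge1,\qquad B/4320\le Q\le B/1080,\qquad\sigma S\le\Delta.$$

Write $x=(s,z)\in\mathbb R\times\mathbb R^{n-1}$, and take $x^0=(s_0,0)$. Define
$$\bar s=\min\{\max\{s,s_0\},S\},\qquad b(s)=\sigma\bar s,\qquad H(s)=\sigma\big(s_0-\min\{s,S\}\big).$$
Note that $b(s)\ge\max\{\alpha,80\delta\}$.

An instance is specified by unit vectors $\xi_1,\dots,\xi_Q\in\mathbb R^{n-1}$ and indices $I_1,\dots,I_Q\in\{1,\dots,m\}$, not necessarily distinct. Put $\xi_0=0$. For $0\le j\le3Q$, let $c(s_j)=\beta s_j\xi_t$, where $t$ is the integer nearest to $j/3$. Extend $c$ affinely between these knots, and as a constant on each side of $[s_0,S]$. The curve $c$ is $3$-Lipschitz, because each piece has slope at most $2+\beta$.

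For $1\le t\le Q$, *block* $t$ has the two intervals
$$J_t=[s_{3t-3},s_{3t}]\ \subset\ E_t=(s_{3t-4},s_{3t+1}).$$
The left endpoints are replaced by $-\infty$ for $t=1$, and the right endpoints by $+\infty$ for $t=Q$. Every $s$ lies in at least one $J_t$ and in at most two $E_t$. For $s\in E_t$,
$$c(s)=\lambda\xi_{t-1}+\lambda'\xi_t,\qquad\lambda,\lambda'\ge0,\quad\lambda+\lambda'=12b(s),\tag{5.2}$$
where the coefficients depend only on $s$ and $t$. The objectives are defined by
$$W(x)=\min\{\|z-c(s)\|-b(s),\,2b(s)\},\qquad P_t(x)=\max\{W(x)-\operatorname{dist}(s,J_t),\,0\},$$
$$F_i(x)=H(s)+\max\big(\{0\}\cup\{P_t(x):I_t=i\}\big).\tag{5.3}$$
Thus every objective follows $H$, which decreases with $s$ up to $S$. Objective $I_t$ also penalizes leaving a tube around $c$ over block $t$.

Each $F_i$ has Lipschitz constant at most $\sqrt{10}+1+2\sigma<5$. Also $F_i(x^0)=0$ and $F_i\ge-\sigma S\ge-\Delta$. So the instance belongs to the class of Section 2.

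If $s\notin E_t$, then $\operatorname{dist}(s,J_t)\ge\beta\bar s/(1+\beta)\ge8b(s)$. Since $W\le2b$, it follows that
$$P_t\text{ vanishes near every point with }s\notin E_t.\tag{5.4}$$

**Lemma 5.1.** Every acceptable point $(s,z)$ of (5.3) satisfies $\|z-12b(s)\xi_Q\|\le2b(s)$.

*Proof.* Let $x=(s,z)$ be acceptable, and write $b=b(s)$ and $d=z-c(s)$. Choose $t$ with $s\in J_t$. Then
$$W(x)\le P_t(x)\le F_{I_t}(x)-H(s)\le\alpha+\sigma(\bar s-s_0)\le b,$$
so $\|d\|\le2b$. Since $S-2\delta\ge s_{3Q-1}$, we have $c(s)=12b\,\xi_Q$ whenever $s\ge S-2\delta$. It therefore suffices to rule out $s<S-2\delta$.

Suppose that $s<S-2\delta$, and let $U$ be the open ball of radius $2\delta\le b/40$ around $x$. For $(s',z')\in U$, put $d'=z'-c(s')$. Then
$$\|d'-d\|\le b/10,\qquad|b(s')-b|\le b/40,\qquad H'(s')=-\sigma.$$

If $\|d\|\le b/2$, then $W<0$ on $U$. All objectives equal $H$ there, and $\Gamma(x)=\sigma>\epsilon$.

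Now let $\|d\|>b/2$. On $U$ we have $\|d'\|\le2.1b<3b(s')$, so $W=\|d'\|-b(s')$. Also $\|d'-d\|\le\|d\|/5$, so the cosine of the angle between $d'$ and $d$ exceeds $0.9$. Consider a segment in $U$, traversed with velocity
$$v=(1,\,-5d/\|d\|).$$
Along it, $\|d'\|$ has derivative at most $3-4.5=-1.5$ almost everywhere. The function $-b(s')$ does not increase, and $-\operatorname{dist}(s',J_l)$ increases at rate at most $1$ for every $l$. Hence no $P_l$ increases, and every $F_i$ decreases at rate at least $\sigma$.

It follows that $\langle\nabla F_i,v\rangle\le-\sigma$ wherever $F_i$ is differentiable in $U$. Taking limits and convex combinations gives $\langle g,v\rangle\le-\sigma$ for all $g\in\partial_\delta F(x)$. Thus $\Gamma(x)\ge\sigma/\sqrt{26}>\epsilon$.

Both cases contradict the acceptability of $x$. □

We now choose all $\xi_t$ and $I_t$ independently and uniformly. We use the standard estimate [3, Lemma 2.2]: if $\xi$ is uniform on the unit sphere of $\mathbb R^{n-1}$, $e$ is a unit vector and $0\le\theta<1$, then $\mathbb P(\langle\xi,e\rangle\ge\theta)\le e^{-(n-1)\theta^2/2}$. A unit vector within distance $1/2$ of a point $w$ makes an angle of at most $\pi/6$ with $w$. Therefore
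$$\mathbb P(\|\xi-w\|\le1/2)\le\omega:=e^{-3(n-1)/8}\qquad\text{for every }w.\tag{5.5}$$

**Lemma 5.2.** A method that makes at most $q=\lfloor mQ/40\rfloor$ local queries returns an acceptable point of the random instance with probability less than $1/4$.

*Proof.* By conditioning on its random bits, we may assume that the method is deterministic. We may also assume that it makes exactly $q$ queries.

A query $(i,(s,z))$ *tests* $i$ on block $t$ if $s\in E_t$. It *finds* block $t$ if, in addition, $I_t=i$. Let $\pi_k$ be the largest $p$ such that blocks $1,\dots,p$ have all been found by the first $k$ queries, with $\pi_0=0$.

We run the method against a surrogate oracle. To answer query $k$, it retains in (5.3) only the terms $P_t$ whose blocks this query finds. In the retained terms with $t>\pi_k$, it replaces $W$ by $2b$. It returns the germ of the resulting function.

By (5.2), this answer involves no vector $\xi_t$ with $t>\pi_k$. Consequently, for each $p$, the event $\{\pi_k=p\}$ is determined by $I=(I_1,\dots,I_Q)$ and $\xi_1,\dots,\xi_p$. On that event, so are the first $k$ queries and answers. Conditionally on these data, $\xi_{p+1},\dots,\xi_Q$ remain independent and uniform.

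*The surrogate is rarely wrong.* Call query $k$ *lucky* if $s\in E_t$ for some $t\ge\pi_k+2$ and $\|z-c(s)\|\le3b(s)$. Condition as above. In (5.2), both vectors are then independent and uniform, and one coefficient is at least $6b(s)$. Conditioning also on the other vector and applying (5.5) shows that the query is lucky with probability at most $\omega$.

Suppose that query $k$ is not lucky. Block $\pi_k+1$ has not been found, so every retained term with $t>\pi_k$ has $t\ge\pi_k+2$. If such a term is present, then $\|z-c(s)\|>3b(s)$, and $W=2b$ near the query point. By (5.4), the surrogate answer is the true one. Thus the two runs coincide except with probability at most $q\omega$.

*Finding all blocks is unlikely.* Fix the vectors $\xi_t$, and suppose that the surrogate run finds every block. Let $N_t\ge1$ be the number of distinct indices tested on block $t$, up to and including the query that first finds it. Each query tests at most two blocks, so $\sum_tN_t\le2q$.

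The vector $(N_1,\dots,N_Q)$ determines $I$. Indeed, one can replay the run, declaring the $N_t$-th distinct index tested on block $t$ to be $I_t$. This supplies all the information needed for the surrogate answers. There are $\binom{2q}{Q}$ vectors of $Q$ positive integers with sum at most $2q$. Hence
$$\mathbb P(\pi_q=Q)\le\binom{2q}{Q}m^{-Q}\le\Big(\frac{2eq}{mQ}\Big)^Q\le\frac e{20}<0.14.$$

*Otherwise the output is unlikely to be acceptable.* If $\pi_q<Q$, then $\xi_Q$ is uniform conditionally on the surrogate run. By Lemma 5.1 and (5.5), the output of that run is acceptable with probability at most $\omega$.

The success probability is therefore at most $0.14+(q+1)\omega$. We have $q\le mB/43200$ and $B\ge720\log256$, so $10(q+1)\le mB/300$. The condition $n\ge3\log(mB)$ now gives $(q+1)\omega\le0.1$. □

**Theorem 5.3.** Assume (5.1). Suppose that a randomized method returns an acceptable point with probability at least $2/3$ on every problem of the class in Section 2. Then, on some such problem, its expected number of local queries is at least
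$$10^{-6}\,\frac{mL}\epsilon\log\frac\Delta{\alpha+L\delta}.$$

*Proof.* Suppose that its expected cost is at most $mQ/120$ on every instance (5.3). By Markov's inequality, it makes more than $q$ queries with probability at most $1/3$. When stopped after $q$ queries, it still succeeds with probability at least $1/3$. This contradicts Lemma 5.2. Finally, $mQ/120\ge mB/518400$. □

**Corollary 5.4.** Assume (5.1), and suppose that $\alpha\ge L\delta$ or $\delta\le\Delta\epsilon/L^2$. Then, with absolute constants $c_1,c_2>0$,
$$c_1mB\le\mathcal N\le c_2\big(nA+(1+\log_{n+1}m)\,mB\big).$$
If also $m\ge A\max\{n,A\}$, then
$$\mathcal N=\Theta\Big(\frac{mL}\epsilon\log\frac\Delta{\alpha+L\delta}\Big).$$

*Proof.* The lower bound is Theorem 5.3. Put $\Lambda=\Delta/(\alpha+L\delta)\ge256$. If $\alpha\ge L\delta$, then $\Delta/(\alpha+\delta\epsilon)\le2\Lambda$. Otherwise $L/\epsilon\le\Delta/(L\delta)\le2\Lambda$, and so $\Delta/(\delta\epsilon)\le4\Lambda^2$. In both cases the last logarithm in (4.3) is $O(\log\Lambda)$. The first upper bound follows by taking $\tau=n+1$. For the second, take $\tau=\sqrt m$. Then $(n+\tau)A\le2m$ and $\log m/\log\tau=2$. □

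## 6. Conclusion

For Lipschitz objectives, a Goldstein stationary point that is no worse than the initial point can be found at the best known single-objective cost plus an additive term in $m$. In the range of Corollary 5.4, this term amounts to $\frac L\epsilon\log\frac\Delta{\alpha+L\delta}$ evaluations per objective. The estimate is exact up to a constant for large $m$, and up to the factor $1+\log_{n+1}m$ in general.

We have not determined the cost when $\Delta$ is smaller than a constant multiple of $\alpha+L\delta$, or when the dimension is below the threshold in (5.1). Nor do we claim that the term $nA$ is optimal. For one objective, it is optimal with noisy values in a range of parameters [13], and $A$ is optimal for zero-respecting first-order methods in high dimension [8]. The corresponding question for exact values is posed as open in [13].
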